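# Large deviations for networks of infinite-server queues with multiplicative transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov-modulated networks of infinite-server queues whose population vector is multiplied by a nonnegative integer matrix at each transition of the environment. Fiems, Mandjes and Patch asked how stationary large-deviation probabilities behave when all arrival rates are multiplied by $K\to\infty$. For stable networks in which all arrival rates are positive we prove a trichotomy: the probability of a deviation from the (random) fluid limit is exponential, stretched exponential or log-normal in $K$. The integer matrices and the graph of the environment decide which case occurs; the rates play no role. Suppose in addition that the queues from which customers are routed individually are amplified at most polynomially. Then the possible speeds are precisely $(K\log^dK)^{1/(d+1)}$, $d=0,1,2,\ldots$, and $\log^2K$, and in the last case we find the constant. For a family of backup systems we obtain an explicit rate function at each stretched-exponential speed.

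**Keywords.** Infinite-server networks ∘ multiplicative transitions ∘ large deviations ∘ fluid limits ∘ products of integer matrices ∘ backup systems

## 1. Introduction

A queueing network that carries many customers is usually designed on the basis of its fluid approximation. Large-deviations theory justifies this practice. When the arrival rates are of order $K$, a substantial departure from the fluid model typically has a probability that is exponentially small in $K$.

Fiems, Mandjes and Patch [9] introduced a class of networks for which this justification is missing. The queues have infinitely many servers and live in a Markovian environment. At a transition of the environment the population vector $\boldsymbol m$ becomes $A\boldsymbol m$, so that the entire content of a queue can be erased, moved or copied. They computed moments, gave a stability condition, and posed the following problem in their final section. If $\boldsymbol M^{(K)}$ is the stationary population when all arrival rates are multiplied by $K$, how does
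$$p_K(S):=\mathbb P\big(\boldsymbol M^{(K)}/K\in S\big)$$
behave for large $K$? As they observe, Freidlin–Wentzell theory does not apply.

*Scope, object of study.* The environment is not scaled, so $\boldsymbol M^{(K)}/K$ has a random limit $\boldsymbol Y$. Our main object is the probability $q_K$ that $\boldsymbol M^{(K)}/K$ is far from $\boldsymbol Y$. It bounds $p_K(S)$ for every compact $S$ outside the support of $\boldsymbol Y$.

This probability need not be exponentially small, because of a founder effect. The environment can empty a queue, admit a few new customers, and then copy them many times in quick succession. The fluctuations of a few customers then become fluctuations of the whole network.

*Contributions.* Consider a stable network in which all arrival rates are positive.

(i) We introduce an amplification function $R(k)$, which depends only on the matrices and on the order in which they can occur. We prove that $R$ is bounded, polynomial of an integer degree $d\geqslant1$, or exponential. Correspondingly, $q_K$ is exponential, stretched exponential or log-normal (Theorem 1).

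(ii) Suppose that the queues from which customers are routed individually are amplified at most polynomially. Then $-\log q_K\asymp(K\log^dK)^{1/(d+1)}$ in the second case. In the third case $-\log q_K\sim\log^2K/(2\log\rho)$, where $\rho$ is the growth rate of $R$.

(iii) We draw conclusions for $p_K(S)$. Overflow of a level beyond the range of the fluid limit is always exponentially unlikely. For two populations that share an environment, on the other hand, the asymptotics in (i) and (ii) are those of $p_K(S)$ for an explicit set $S$. For a family of backup systems we identify the rate function.

*Literature.* For a single modulated infinite-server queue, large deviations were studied in [4, 3, 12]. The queue length is then mixed Poisson and the speed is $K$. Other speeds have been obtained by scaling the environment as well [11]. Large deviations of mixtures and exchangeable sequences are treated in [7, 2], and our preliminary Proposition 1 is of that familiar kind. The speed $\log^2K$ is related to the small values of Poissonian exponential functionals [1]. We know of no earlier large-deviation results for the model of [9].

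Products of nonnegative integer matrices are known to grow either exponentially or polynomially with an integer degree [15, 13]; see [10] for a recent account. These results do not cover $R$, which is a ratio of two path counts. To analyze it we use Simon's factorization theorem [14], and we borrow from [8, 5] the idea of pumping independent vertices of a factorization tree.

*Organization.* Section 2 presents the model and proves the classification. Section 3 treats overflow, shared infrastructure and backup systems. Section 4 discusses the assumptions and open questions.

## 2. Analysis

We first describe the model and its fluid limit. We then state the main theorem and prove its upper bounds, its lower bounds and its combinatorial part.

### 2.1. Model

There are $N$ queues. The environment $X$ is a stationary irreducible Markov chain on a finite set, which moves by finitely many *transitions*. A transition $e$ has an initial state, a final state (possibly the same), a rate $\alpha_e>0$ and a matrix $A_e\in\mathbb N_0^{N\times N}$. In state $i$ the dynamics are as follows.

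- Customers arrive at queue $n$ at rate $K\lambda^{(i)}_n$, with $K\in\mathbb N$.
- Each customer in queue $n$ is routed to queue $n'\ne n$ at rate $\mu^{(i)}_{nn'}$, and leaves at rate $\mu^{(i)}_{n0}$.
- At transition $e$, each customer in queue $n$ is replaced by $[A_e]_{n'n}$ customers in queue $n'$, for every $n'$.

Self-transitions with the identity matrix have no effect. We add them so that every state has one and all states have the same total rate $\alpha$. The transition epochs then form a Poisson process, independent of the sequence of transitions. Those before time $0$ are denoted by $\cdots<t_{-2}<t_{-1}$.

A *word* $v=e_1\cdots e_k$ is a possible sequence of consecutive transitions. Its length is $|v|=k$, and $A_v:=A_{e_k}\cdots A_{e_1}$. For vectors and matrices, $|\cdot|$ is the sum of the absolute entries, and inequalities are entrywise. The constants $c,C>0$ may change from line to line. They depend only on the network and on parameters declared fixed.

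Let $B_i$ be the routing matrix, $[B_i]_{n'n}=\mu^{(i)}_{nn'}$. Let $D_i$ be the diagonal matrix of the total rates at which a customer leaves its queue, and let $\bar\mu$ bound its entries. Write $B(t)$, $D(t)$ and $\boldsymbol\lambda(t)$ for the values in state $X(t)$.

The mean propagator $\Phi(t,s)$ starts from the identity at $t=s$. It solves $\partial_t\Phi=(B-D)\Phi$ between epochs, and is premultiplied by $A_e$ at each transition $e$ in $(s,t]$. Define $\Psi(t,s)$ in the same way with $-D$ in place of $B-D$. It counts the descendants whose line is never routed. If $v$ is the word in $(s,t]$, then
$$e^{-\bar\mu(t-s)}A_v\leqslant\Psi(t,s)\leqslant A_v .$$

We use the following assumptions.

- **(A1)** *Stability.* For some $\kappa\in(0,1]$, $\mathbb E|\Phi(t,0)|^\kappa\leqslant Ce^{-ct}$ for all $t\geqslant0$.
- **(A2)** *Positive arrival rates.* $\lambda^{(i)}_n>0$ for all $i$ and $n$.
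- **(A3)** *Polynomially bounded routing.* The function $Q(k):=1+\max|B_iA_v|$ is polynomially bounded. The maximum is over all states $i$ and all words $v$ that end in $i$ and have length at most $k$.

The stability condition of [9] is (A1) with $\kappa=1$. Assumption (A3) holds if there is no individual routing. It also holds if $|A_v|$ is polynomially bounded in $|v|$.

### 2.2. Fluid limit and exponential rate

Assume (A1), and put $\Theta_T:=\sum_{t_j\leqslant-T}|\Phi(0,t_j-)|$. If $(-m-1,-m]$ contains $n_m$ epochs, then $|\Phi(0,s)|\leqslant C^{1+n_m}|\Phi(0,-m)|$ on that interval. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\,\Theta_T^{\kappa/2}\leqslant Ce^{-cT},\qquad T\in\mathbb N_0. \tag{1}$$
The same estimate shows that
$$\boldsymbol Y(t):=\int_{-\infty}^t\Phi(t,s)\boldsymbol\lambda(s)\,ds$$
is finite almost surely. We write $\boldsymbol Y:=\boldsymbol Y(0)$.

Let $\boldsymbol M^{(K)}$ be the population at time $0$ of the network that has been running since $-\infty$. Its law is the unique stationary one, because by (A1) the descendants of any initial population die out.

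Let $\mathbb P_\omega$ and $\mathbb E_\omega$ refer to conditioning on the environment $\omega$. Under $\mathbb P_\omega$, distinct arrivals found independent families. Hence $\boldsymbol M^{(K)}$ is compound Poisson with mean $K\boldsymbol Y$, and is distributed as a sum of $K$ independent copies of $\boldsymbol M^{(1)}$. Let $\Lambda^*_\omega$ be the Legendre transform of $\boldsymbol\vartheta\mapsto\log\mathbb E_\omega e^{\langle\boldsymbol\vartheta,\boldsymbol M^{(1)}\rangle}$.

**Proposition 1.** *Assume (A1). Then $\boldsymbol M^{(K)}/K\to\boldsymbol Y$ in probability. For every open convex set $S$,*
$$\lim_{K\to\infty}\frac1K\log p_K(S)=-\operatorname*{ess\,inf}_\omega\ \inf_{\boldsymbol x\in S}\Lambda^*_\omega(\boldsymbol x).$$

*Proof.* The first claim is the conditional law of large numbers. Put $p_K^\omega:=\mathbb P_\omega(\boldsymbol M^{(K)}/K\in S)$. Cramér's theorem for open convex sets, which needs no moment assumptions [6, Section 6.1], states that $K^{-1}\log p^\omega_K\to-\inf_S\Lambda_\omega^*$. By convexity $p_K^\omega$ is supermultiplicative, so that $p_K^\omega\leqslant\exp(-K\inf_S\Lambda^*_\omega)$ for all $K$. Averaging gives the upper bound. The lower bound follows from Fatou's lemma on the event that $\inf_S\Lambda^*_\omega$ is close to its essential infimum. □

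**Remark 1.** In the retrial, rerouting and storage models of [9], all column sums of the $A_e$ are at most one. The queue lengths are then conditionally independent and Poisson, so that $\Lambda_\omega^*(\boldsymbol x)=\sum_n(x_n\log(x_n/Y_n)-x_n+Y_n)$. When customers are copied, however, the rate in Proposition 1 can vanish far from the support of $\boldsymbol Y$. The question is then what the true speed is. ◊

### 2.3. Classification of the speeds

Fix $\varepsilon\in(0,1)$ and define
$$q_K=q_K(\varepsilon):=\mathbb P\Big(\big|M^{(K)}_\ell/K-Y_\ell\big|>\varepsilon(1+Y_\ell)\ \text{ for some }\ell\Big).$$
If $S$ is compact and disjoint from the support of $\boldsymbol Y$, then $p_K(S)\leqslant q_K(\varepsilon)$ for small $\varepsilon$.

For a word $u$ let $\boldsymbol o_u:=\min(A_u\boldsymbol1,\boldsymbol1)$. Its zeros mark the queues that $u$ empties. The *amplification function* $R(k)$ is the smallest number, at least $1$, such that
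$$A_v\boldsymbol 1\leqslant R(k)\,(\boldsymbol1+A_v\boldsymbol o_u)\qquad\text{for all words $uv$ with }|v|\leqslant k. \tag{2}$$
It is bounded if no transition empties a queue, and also if the products $A_v$ are bounded.

For any splitting $v=v'v''$ we have $\boldsymbol o_{uv'}\leqslant A_{v'}\boldsymbol o_u$, and hence
$$A_{v''}\boldsymbol1\leqslant R(|v''|)\,(\boldsymbol1+A_v\boldsymbol o_u). \tag{3}$$
Together, (2) and (3) give $R(k+k')\leqslant2R(k)R(k')$. So $\rho:=\lim_kR(k)^{1/k}\geqslant1$ exists.

**Proposition 2.** *Either $\rho>1$, or $R(k)\asymp k^d$ for an integer $d\geqslant0$.*

This is proved in Section 2.7. Write $a_K:=(K\log^dK)^{1/(d+1)}$.

**Theorem 1.** *Assume (A1) and (A2). Exactly one of the following holds as $K\to\infty$.*

*(i) $R$ is bounded, and $-\log q_K\asymp K$.*

*(ii) $R(k)\asymp k^d$ for an integer $d\geqslant1$, and $c\,a_K\leqslant-\log q_K\leqslant CK^{2/(d+2)}$. If (A3) holds, then*
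$$-\log q_K\asymp(K\log^dK)^{1/(d+1)}.$$

*(iii) $\rho>1$, and $-\log q_K\asymp\log^2K$. If (A3) holds, then*
$$-\log q_K\sim\frac{\log^2K}{2\log\rho}.$$

### 2.4. Concentration given the environment

Fix the environment and a queue $\ell$, and put $y:=Y_\ell$ and $b:=1+y$. Consider one customer in queue $n$ at time $s\leqslant0$. Let $Z_{s,n}$ be the number of its descendants in queue $\ell$ at time $0$, and put
$$h_n(s):=\mathbb E_\omega Z_{s,n}=\Phi_{\ell n}(0,s).$$
Then $y=\int_{-\infty}^0\langle\boldsymbol h,\boldsymbol\lambda\rangle\,ds$. Call $V\geqslant1$ *admissible* if $\mathbb E_\omega Z_{s,n}^2\leqslant Vh_n(s)$ for all $s$ and $n$. In that case $h_n(s)\leqslant V$.

**Lemma 1.** *If $V$ is admissible, then*
$$\mathbb P_\omega\big(|M^{(K)}_\ell/K-y|>\varepsilon b\big)\leqslant2\exp\Big(-\frac{\varepsilon^2Kb}{128\,V}\Big).$$

*Proof.* Let $\zeta:=1/(4V)$. Suppressing $s$ and $n$, put $g:=\mathbb E_\omega(1+\zeta)^Z-1$ and $f:=\mathbb E_\omega Z(Z-1)$. We show, backwards in time, that
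$$g\leqslant\zeta h+4\zeta^2f .$$
Since $f\leqslant Vh$, this inequality implies $g\leqslant2\zeta h$.

The inequality holds at time $0$. It is preserved between epochs, where the vectors of values of $g$, $h$ and $f$ are multiplied by the same nonnegative matrix. At an epoch, $Z$ is a sum of independent variables $Z_a$, one for each replacing customer, and $\sum_ag_a\leqslant2\zeta h\leqslant\frac12$. Therefore
$$g=\prod_a(1+g_a)-1\leqslant\sum_ag_a+2\sum_{a<a'}g_ag_{a'}\leqslant\zeta h+4\zeta^2\Big(\sum_af_a+2\sum_{a<a'}h_ah_{a'}\Big),$$
and the last bracket equals $f$.

Let $\vartheta_0:=\log(1+\zeta)\geqslant\zeta/2$. For $|\vartheta|\leqslant\vartheta_0$ we have $e^{\vartheta Z}-1-\vartheta Z\leqslant(\vartheta/\vartheta_0)^2(e^{\vartheta_0Z}-1)$. The compound Poisson formula gives
$$\log\mathbb E_\omega e^{\vartheta(M_\ell^{(K)}-Ky)}\leqslant K(\vartheta/\vartheta_0)^2\,2\zeta y\leqslant32KV\vartheta^2b .$$
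Now apply the Chernoff bound with $\vartheta=\pm\varepsilon/(64V)$. □

To find an admissible $V$, we compare each family with the fluid that has never been routed,
$$\boldsymbol Y^\circ(t):=\int_{-\infty}^t\Psi(t,s)\boldsymbol\lambda(s)\,ds\leqslant\boldsymbol Y(t).$$

**Lemma 2.** *Assume (A2). If $(s,\min(t,s+1)]$ contains at most $k$ epochs, then*
$$\Psi(t,s)\boldsymbol1\leqslant CR(k)\big(\boldsymbol1+\boldsymbol Y^\circ(t)\big).$$

*Proof.* Let $u$ be the word in $(s-1,s]$. Every suffix $u''$ of $u$ satisfies $A_{u''}\boldsymbol1\geqslant\boldsymbol o_u$. The arrivals during this interval therefore give
$$\boldsymbol Y^\circ(s)\geqslant c\,\boldsymbol o_u. \tag{4}$$
Let $t\leqslant s+1$, and let $v$ be the word in $(s,t]$. Then $A_v\boldsymbol o_u\leqslant C\Psi(t,s)\boldsymbol Y^\circ(s)\leqslant C\boldsymbol Y^\circ(t)$, and the claim follows from (2).

By (4) at time $s+1$, we have $\boldsymbol Y^\circ(s+1)\geqslant c$ on the support of $\Psi(s+1,s)\boldsymbol1$. Hence $\Psi(s+1,s)\boldsymbol1\leqslant CR(k)\boldsymbol Y^\circ(s+1)$. For $t>s+1$, premultiply this inequality by $\Psi(t,s+1)$. □

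Splitting a line of descent at its first routing event gives, for $s\leqslant t\leqslant0$,
$$\boldsymbol h(s)=\Psi(t,s)^{\rm T}\boldsymbol h(t)+\int_s^t\Psi(r,s)^{\rm T}B(r)^{\rm T}\boldsymbol h(r)\,dr. \tag{5}$$
Define measures on $(-\infty,0]$ by
$$\boldsymbol\nu(dt):=B(t)^{\rm T}\boldsymbol h(t)\,dt+\boldsymbol e_\ell\,\delta_0(dt),\qquad\sigma(dt):=\langle\boldsymbol1+\boldsymbol Y^\circ(t),\boldsymbol\nu(dt)\rangle ,$$
where $\boldsymbol e_\ell$ is the $\ell$-th unit vector. By (5), $\boldsymbol h(s)=\int_{(s,0]}\Psi(t,s)^{\rm T}\boldsymbol\nu(dt)$ for $s<0$. Fubini's theorem then gives $\int\langle\boldsymbol Y^\circ,d\boldsymbol\nu\rangle=y$. Under (A2) it follows that
$$\int_{-\infty}^0|\boldsymbol h(t)|\,dt\leqslant Cy,\qquad\sigma\big((-\infty,0]\big)\leqslant Cb. \tag{6}$$

The next lemma shows that routing events, however many there are, cost only a constant factor.

**Lemma 3.** *Assume (A2), and let $T\geqslant0$ and $L\geqslant1$. Suppose that $[\Psi(t,s)\boldsymbol1]_m\leqslant L(1+Y_m^\circ(t))$ whenever $-T\leqslant s\leqslant t\leqslant0$ and $h_m(t)>0$. Then*
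$$V=CLb+\sum_{t_j\leqslant-T}|\boldsymbol h(t_j-)|$$
*is admissible.*

*Proof.* First let $-T\leqslant s<0$. The inner product of $\boldsymbol h(t)$ with the population vector of a family is a martingale. It does not jump at the epochs. It jumps by $h_{m'}-h_m$ when a customer moves from $m$ to $m'$, where $h_0:=0$.

We have $(h_{m'}-h_m)^2\leqslant h_{m'}^2+h_m^2$ and $\sum_m\Phi_{mn}(t,s)h_m(t)=h_n(s)$. The quadratic variation therefore yields
$$\mathbb E_\omega Z_{s,n}^2\leqslant G_n(s)+\bar\mu\,h_n(s)\int_s^0|\boldsymbol h(t)|\,dt ,$$
where, with squares taken entrywise,
$$\boldsymbol G(s):=\boldsymbol h(s)^2+\int_s^0\Phi(t,s)^{\rm T}B(t)^{\rm T}\boldsymbol h(t)^2\,dt .$$
Splitting at the first routing event shows that $\boldsymbol G$ solves the Volterra equation
$$\boldsymbol G(s)=\boldsymbol h(s)^2+\int_s^0\Psi(t,s)^{\rm T}B(t)^{\rm T}\boldsymbol G(t)\,dt. \tag{7}$$

Let $F(t):=\sigma((t,0])$. We claim that $2LF\boldsymbol h$ is a supersolution of (7). Fix $s$ and $n$, and define $\xi(dt):=\sum_m\Psi_{mn}(t,s)\nu_m(dt)$ on $(s,0]$. Its mass is $h_n(s)$. Since $\nu_m$ is carried by $\{h_m>0\}$, the hypothesis gives $\xi\leqslant L\sigma$. Thus $F(t)\leqslant F(s)-\xi((s,t])/L$.

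By symmetry, $\int\xi((s,t])\,\xi(dt)\geqslant\frac12h_n(s)^2$. Consequently
$$h_n(s)^2+2L\int F(t)\,\xi(dt)\leqslant2LF(s)h_n(s).$$
As $F(0)=0$, this is the claim. The kernel of (7) is nonnegative and bounded on $[-T,0]$, so iteration gives $\boldsymbol G\leqslant2LF\boldsymbol h$. By (6), $\mathbb E_\omega Z_{s,n}^2\leqslant CLb\,h_n(s)$.

Now continue backwards from $-T$. Between epochs, first and second moments are multiplied by the same nonnegative matrix, so a bound on their ratio is preserved. At an epoch $t_j$ we have $\mathbb E_\omega Z^2\leqslant\sum_a\mathbb E_\omega Z_a^2+(\mathbb E_\omega Z)^2$. The bound therefore increases by at most $|\boldsymbol h(t_j-)|$. □

### 2.5. Upper bounds on $q_K$

It suffices to treat each $\ell$ separately.

*Case (i).* By Lemma 2, Lemma 3 applies with a constant $L$ and every $T$. Letting $T\to\infty$ shows that $V=Cb$ is admissible. Lemma 1 gives $q_K\leqslant Ce^{-cK}$.

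*Case (ii).* Let $k:=\lceil(K/\log K)^{1/(d+1)}\rceil$ and $T:=K$. The probability that some unit interval in $[-K,0]$ contains more than $k$ epochs is at most $CKe^{-ck\log k}$. By (1), $\mathbb P(\Theta_K>1)\leqslant Ce^{-cK}$. Outside these two events, Lemmas 2 and 3 show that $V=Ck^db$ is admissible. Hence, for large $K$,
$$q_K\leqslant CKe^{-ck\log k}+Ce^{-cK}+Ce^{-cK/k^d}\leqslant e^{-c\,a_K}.$$

*Case (iii).* Put $t_0:=0$. For $j\leqslant0$ let $\tau_j:=t_j-t_{j-1}$ and $\eta_j:=|\boldsymbol h(t_j-)|/b$. The $\tau_j$ are independent and exponential with rate $\alpha$, and $\eta_0\leqslant1$. There is a constant $C_1\geqslant1$ such that
$$\eta_j\min(\tau_j,1)\leqslant C_1,\qquad\eta_j\leqslant C_1R(r)(1+\eta_{j+r})\quad\text{for }j<j+r\leqslant0. \tag{8}$$
The first inequality follows from (6), since $\boldsymbol h(t)\geqslant e^{-\bar\mu(t_j-t)}\boldsymbol h(t_j-)$ on $(t_{j-1},t_j)$. For the second, sum the entries of (5) and use Lemma 2, (6) and $\langle\boldsymbol Y^\circ(t),\boldsymbol h(t)\rangle\leqslant y$.

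Let $U:=K/\log^6K$, and let $k$ be the largest integer with $2C_1^2R(k)<U$. Then $k\sim\log K/\log\rho$. Suppose that $\eta_j>U$. By (8),
$$\eta_{j+r}>\frac{U}{2C_1R(r)}>C_1\qquad\text{for }1\leqslant r\leqslant\min(k,-j).$$
Since $\eta_0\leqslant1$, this forces $j+k<0$. It also forces $\tau_{j+r}\leqslant2C_1^2R(r)/U$ for $1\leqslant r\leqslant k$. Therefore, uniformly in $j$,
$$\mathbb P(\eta_j>U)\leqslant\prod_{r=1}^k\frac{CR(r)}U=\exp\Big(-(1+o(1))\frac{\log^2K}{2\log\rho}\Big). \tag{9}$$

Let $J:=\lceil\log^3K\rceil$ and $T':=\lfloor J/(2\alpha)\rfloor$. Except with probability $Ce^{-cJ}$, the interval $(-T',0]$ contains at most $J$ epochs and $\Theta_{T'}\leqslant1$. Suppose in addition that $\eta_j\leqslant U$ for $-J\leqslant j<0$. Lemma 3 with $T=0$ and $L=1$ then shows that $V=CJUb$ is admissible, and the bound of Lemma 1 is at most $2e^{-c\log^3K}$. Summing (9) over $-J\leqslant j<0$, we conclude that $q_K$ is at most the right-hand side of (9), with a different $o(1)$.

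### 2.6. Lower bounds on $q_K$

**Lemma 4.** *Assume (A1) and (A2). Let $k\geqslant1$ satisfy $R(k)\leqslant K$. Then, for some $\ell$,*
$$-\log\mathbb P\big(M^{(K)}_\ell/K\geqslant10(1+Y_\ell)\big)\leqslant\frac{CK}{R(k)}+\sum_{r=0}^{k-1}\log R(r)+Ck\log\big(2kQ(k)\big).$$

*Proof.* By the definition of $R$, there are a word $uv$ and queues $\ell,n$ such that
$$[A_v]_{\ell n}\geqslant\frac{R(k)(1+z)}{2N},\qquad z:=[A_v\boldsymbol o_u]_\ell . \tag{10}$$
If $R(k)=1$, identity transitions achieve this. By padding with identity transitions we may take $|v|=k$. Only $\boldsymbol o_u$ and the final state of $u$ matter, so $u$ can be taken from a fixed finite list of nonempty words. Put
$$\delta:=\frac1{R(k)},\qquad\delta_r:=\frac1{2kQ(k)R(k-r)} .$$

*The environment.* Choose $C_2$ so that $\mathbb P(X(0)=i,|\boldsymbol Y|\leqslant C_2)>0$ for all $i$. Consider the following event.

- The last transitions before time $0$ form $uv$, and just before them $|\boldsymbol Y(\cdot)|\leqslant C_2$.
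- The holding times inside $u$ are at most $\delta$, and the one between $u$ and $v$ lies in $[\delta,2\delta]$.
- The holding time after the $r$-th transition of $v$ is at most $\delta_r$. The last one is cut off at time $0$.

Just before $u$, the pair $(X,\boldsymbol Y)$ has its stationary law and is independent of the later holding times. Also $\delta\geqslant c^k$. The event therefore has probability at least $c^k\prod_{r=1}^k\delta_r$.

*The fluid.* We show that $y=Y_\ell\leqslant C(1+z)$ on this event, using
$$\boldsymbol Y(t)=\Psi(t,s)\boldsymbol Y(s)+\int_s^t\Psi(t,r)\big(\boldsymbol\lambda(r)+B(r)\boldsymbol Y(r)\big)\,dr. \tag{11}$$
Let $s_0$ be the epoch at which $v$ starts. As $u$ has bounded length, (11) gives $\boldsymbol Y(s_0-)\leqslant C(\boldsymbol o_u+\delta\boldsymbol1)$.

Let $\beta$ be the supremum of $|\boldsymbol\lambda+B\boldsymbol Y|$ over $[s_0,0]$. This interval has length at most $1/(2Q(k))$. Premultiplying (11) by $B(t)$ thus gives $\beta\leqslant CQ(k)+\beta/2$, so that $\beta\leqslant CQ(k)$. Applying (11) once more, together with (2) and (3),
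$$y\leqslant C\big(z+\delta R(k)(1+z)\big)+\beta\sum_{r=1}^k\delta_rR(k-r)(1+z)\leqslant C(1+z).$$

*The founders.* Call a customer a founder if it arrives at queue $n$ during $(s_0-\delta,s_0)$ and stays there until $s_0$. The number of founders is Poisson, with a mean of order $K\delta\geqslant1$. For any fixed $\Gamma$, there are therefore at least $\Gamma K\delta$ founders with probability at least $e^{-CK\delta}$.

Each founder has $[A_v]_{\ell n}$ potential lines of descent to queue $\ell$. Each line is realized with probability at least $e^{-\bar\mu}$. Apply Markov's inequality to the fraction that is not realized. With probability at least $e^{-\bar\mu}/2$, a fraction of at least $e^{-\bar\mu}/2$ of all these lines is realized. By (10) we then have $M^{(K)}_\ell/K\geqslant c\,\Gamma(1+z)$, with $c$ independent of $\Gamma$. This exceeds $10(1+y)$ if $\Gamma$ is large enough. □

The event in Lemma 4 is contained in the one that defines $q_K$. Note that $Q(k)\leqslant C^k$ always holds. We choose $k$ as follows.

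- In case (i), $k=1$ gives the bound $CK$.
- In case (ii), $k=\lceil K^{1/(d+2)}\rceil$ gives $CK^{2/(d+2)}$. Under (A3), $k=\lceil(K/\log K)^{1/(d+1)}\rceil$ gives $Ca_K$.
- In case (iii), take the largest $k$ with $R(k)\leqslant K$. Then $K/R(k)\leqslant2R(1)$, and the sum is asymptotic to $\log^2K/(2\log\rho)$. The last term is $O(\log^2K)$ in general, and $o(\log^2K)$ under (A3).

This proves Theorem 1, given Proposition 2.

### 2.7. Growth of the amplification function

We use Simon's theorem [14] in the following form. *For every finite semigroup there is an $H$ such that every finite nonempty sequence of its elements is the sequence of leaves of an ordered tree of height at most $H$ with the following property. Each internal vertex has either two children, or at least three children whose products are all equal to one and the same idempotent.*

*Proof of Proposition 2.*

**Step 1: paths.** Fix a word $uv$ with $v=e_1\cdots e_k$. Form a graph with nodes $(t,n)$, arranged in layers $t=0,\ldots,k$. *Step* $t$ of the graph consists of $[A_{e_t}]_{n'n}$ parallel arcs from $(t-1,n)$ to $(t,n')$, for all $n,n'$.

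For a node $\chi$, let $x(\chi)$ be the number of paths from layer $0$ to $\chi$. Let $z(\chi)$ be the number of these paths that start in the support of $\boldsymbol o_u$. Then $R(k)$ is the maximum of $1$ and all ratios $x/(1+z)$ in all such graphs. Call a node *fresh* if $z=0$ and *old* otherwise. Successors of old nodes are old. If there are no fresh nodes at all, then $R\equiv1$, so assume that there are some.

Let $i_t$ be the state of the environment at layer $t$, and $O_t$ the set of queues that are old there. The *type* of $(t,n)$ is $(i_t,O_t,n)$. The arcs of all the graphs induce a finite directed graph on the types. Every path of types is realized by a word, because $O_t$ is determined by $O_{t-1}$ and $e_t$.

Call an arc a *crossing* if it starts at a fresh node and the types of its ends lie in different strongly connected components. Every arc from a fresh node to an old node is a crossing. A path has a bounded number of crossings.

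Suppose that two distinct paths without crossings join the same two fresh nodes. Closing them up gives a word $w$ that leads from a fresh type $(i,O,n)$ to itself, with $[A_w]_{nn}\geqslant2$. The powers of $w$ show that $\rho>1$.

From now on assume that this does not happen. A path through fresh nodes is then determined by its endpoints and its crossings, so $x$ is polynomially bounded at fresh nodes. Let $d_0$ be the largest integer for which there are words of length $O(m)$, $m=1,2,\ldots$, having a fresh node with $x\geqslant m^{d_0}$. Then $R(k)\geqslant ck^{d_0}$.

**Step 2: selecting vertices.** Fix a node $\chi$ in layer $t_1$, and a layer $t_0\leqslant t_1$. Let $P_t$ be the set of old queues in layer $t$ from which $\chi$ can be reached. Give layer $t$ the *label* $\mathsf L_t:=(i_t,O_t,P_t)$.

To an interval of steps $(s,s']$ attach $(\mathsf L_s,E,\mathsf L_{s'})$, where $E$ is the reachability relation between the queues of layers $s$ and $s'$. Together with a zero for mismatched labels, all such objects form a finite semigroup that does not depend on the word. Take one Simon tree for $(0,t_0]$ and one for $(t_0,t_1]$, omitting an empty interval. We identify vertices with intervals of steps.

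Call a vertex *inner* if it has a sibling on each side. Its *triple* consists of itself and these two neighbours. Assign to each step the lowest inner vertex that contains it, or the root if there is none. Each vertex is assigned at most $2^H$ steps.

Given a path to $\chi$, list the inner vertices assigned to its crossings in order of decreasing depth. *Keep* a vertex if its triple is disjoint from the triples kept before. If a vertex is not kept, some member of its triple is an ancestor of, or equal to, a member of a kept triple. So there are boundedly many possibilities for it. Hence the kept vertices determine the crossings, up to boundedly many choices.

**Step 3: pumping.** Let $w_1w_2w_3$ be a kept triple. Its three members carry the same idempotent $(\mathsf L,E,\mathsf L)$. Let the path pass through the queues $n_0,\ldots,n_3$ at the four boundaries. Since $E$ is an idempotent relation on a finite set, there are $n'$ and $n''$ with
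$$n_0\,E\,n'\,E\,n'\,E\,n_1\,E\,n_2\,E\,n''\,E\,n''\,E\,n_3 .$$
We have $n'\neq n''$. Otherwise $n_2\,E\,n_1$, which contradicts the crossing in $w_2$. Also $n'\,E\,n''$.

Replace $w_1w_2w_3$ by $m+2$ copies of $w_2$. The labels outside the triple are unchanged, and each copy carries the labels of $w_2$. There are now at least $m$ paths from $n_0$ to $n_3$, according to the copy in which the path switches from $n'$ to $n''$. Pumping $r$ kept triples thus yields at least $m^r$ paths to any later node of the original path.

In particular, if $\chi$ is fresh, at most $d_0$ vertices are kept. Each tree has at most $2k$ vertices, so
$$x(\chi)\leqslant Ck^{d_0}\qquad\text{for fresh }\chi. \tag{12}$$

**Step 4: segments of old nodes.** Call an old node a *junction* if it lies in layer $0$ or receives at least two arcs from old nodes. From an old node $\chi$ in layer $t_1$, follow the arcs from old nodes backwards until a junction $\chi_0$ is reached. Let $t_0$ be its layer. Then $z(\chi)=z(\chi_0)=:Z$.

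The difference $x(\chi)-x(\chi_0)$ counts the paths that stay fresh until they enter this segment, at a step in $(t_0,t_1]$, and then follow it. Such a path is determined by its first node and its crossings. We show that, for $d=d_0$ or for $d=d_0+1$, we have $R(k)\geqslant ck^d$ and, for all segments,
$$x(\chi)-x(\chi_0)\leqslant C_3\big(k^d+(t_1-t_0)Zk^{d-1}\big). \tag{13}$$

Call step $t$ *quiet* if its arcs between $P_{t-1}$ and $P_t$ form a perfect matching. All steps in $(t_0,t_1]$ are quiet. Moreover, at most $2Z$ steps are not quiet. Indeed, the number of paths from $P_0$ to $P_t$ is nondecreasing in $t$, and increases at each step where a node has two outgoing arcs. The number of paths from $P_t$ to $\chi$ is nonincreasing, and decreases at each step where a node has two incoming arcs. Both numbers are at most $Z$.

Consider one of the paths being counted, with $r$ kept vertices. All kept triples except the rightmost end while the path is still fresh. Step 3 therefore gives $r\leqslant d_0+1$. If $r=d_0+1$, the rightmost kept vertex lies in the second tree, since otherwise all $r$ triples would end at fresh nodes. There are two possibilities.

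- *For some word, segment and path there are $d_0+1$ kept vertices, all consisting of quiet steps.* Pumping them does not increase the number of non-quiet steps. So $z(\chi)$ stays bounded, while $x(\chi)\geqslant m^{d_0+1}$. Take $d=d_0+1$. Then (13) follows from (12), applied at each step of the segment.
- *This never happens.* Take $d=d_0$. The paths with $r\leqslant d$ number at most $Ck^d$. If $r=d+1$, there are at most $2(t_1-t_0)$ choices for the rightmost vertex, which is quiet. One of the other vertices contains a non-quiet step, which leaves at most $2Z(H+1)$ choices for it. The remaining $d-1$ vertices can be chosen in at most $Ck^{d-1}$ ways. This gives (13).

**Step 5: induction.** Enlarge $C_3\geqslant1$ so that, by (12), the arcs from fresh nodes contribute at most $C_3k^d$ to the value of $x$ at any node. We claim that every old node $\chi$, in layer $t$ say, satisfies
$$x(\chi)\leqslant C_3\big(2k^d(2z(\chi)-1)+t\,z(\chi)k^{d-1}\big).$$
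Assume this for the earlier layers. A junction $\chi_0$ with $t_0\geqslant1$ receives at least two arcs from old nodes, whose values of $z$ sum to $Z$. Therefore
$$x(\chi_0)\leqslant C_3\big(2k^d(2Z-2)+k^d+t_0Zk^{d-1}\big).$$
This also holds in layer $0$, where $x=Z=1$. Adding (13) proves the claim. Hence $x\leqslant5C_3k^dz$ at old nodes. Together with (12), this gives $R(k)\leqslant Ck^d$. □

## 3. Overflow, shared infrastructure, backup systems

We now return to $p_K(S)$. The slow speeds do not occur for overflow sets, but they do occur when populations are compared with one another.

### 3.1. Overflow

Fix a nonzero vector $\boldsymbol\varrho\geqslant\boldsymbol0$ and a level $a$. Let $S:=\{\boldsymbol x:\langle\boldsymbol\varrho,\boldsymbol x\rangle>a\}$ and $a^\star:=\operatorname{ess\,sup}\langle\boldsymbol\varrho,\boldsymbol Y\rangle\in(0,\infty]$.

**Proposition 3.** *Assume (A1) and (A2). If $a<a^\star$, then $\liminf_Kp_K(S)>0$. If $a>a^\star$, then $p_K(S)$ decays exponentially, that is, the rate in Proposition 1 is strictly positive.*

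*Proof.* The first claim follows from the fluid limit. Let $a>a^\star$, and fix $\ell$ with $\varrho_\ell>0$. Then $Y_\ell$ is essentially bounded.

Call a pair $(i,m)$ *live* if there is a word starting in $i$ along which, given positive holding times, a customer in queue $m$ can have a descendant in queue $\ell$. Fix one such word $w$ for each live pair.

Let $v$ be any word ending in $i$. With positive probability, the environment rests for one unit of time, runs through $v$ within the next unit, and then runs through $w$ up to time $0$ with holding times in $[1,2]$. On this event $Y_\ell\geqslant c\,[A_v\boldsymbol1]_m$. So $[A_v\boldsymbol1]_m$ is bounded over all such $v$.

Now $h_m(t)>0$ only if $(X(t),m)$ is live. Lemma 3 therefore applies with a constant $L$ and every $T$, and $V=Cb$ is admissible. Apply Lemma 1, with a small $\varepsilon$, to each $\ell$ with $\varrho_\ell>0$. □

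### 3.2. Two tenants on one infrastructure

Consider two copies of a network, driven by the same environment and otherwise independent. Together they form a network with $2N$ queues, whose fluid limit $(\boldsymbol Y,\boldsymbol Y)$ lies on the diagonal. The set
$$S:=\big\{(\boldsymbol x,\boldsymbol x'):|x_\ell-x'_\ell|>\varepsilon(1+x_\ell')\text{ for some }\ell\big\}$$
describes an imbalance between the two tenants.

**Proposition 4.** *Theorem 1 remains true if $q_K$ is replaced by the probability $p_K(S)$ for the two-tenant network.*

*Proof.* The triangle inequality gives $p_K(S)\leqslant2q_K(\varepsilon/3)$. Conversely, given the environment, the second tenant has $x'_\ell\leqslant2Y_\ell$ with probability at least $\frac12$, independently of the first. So $p_K(S)$ is at least half the probability in Lemma 4. □

As an example, let each tenant have a single queue, which is emptied at rate $\alpha_0>0$ and doubled at rate $\alpha_1>0$. Then (A1) holds for small $\kappa$, and $R(k)=2^k$. So $\log p_K(S)\sim-\log^2K/(2\log2)$, whatever the rates are.

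### 3.3. Backup systems

Fix $d\geqslant1$, and give each of two tenants the queues $0,\ldots,d$. Every queue has arrival rate $K\lambda>0$, and there is no routing and no individual departure. The environment has one state and two transitions.

- At rate $\alpha_0>0$ a failure erases everything.
- At rate $\alpha_1>0$ a backup adds a copy of queue $m-1$ to queue $m$, simultaneously for all $m\geqslant1$ and for both tenants.

Assumptions (A1)–(A3) hold, and $R(k)\asymp k^d$. So every degree in Theorem 1 occurs. Let $\boldsymbol W\in\mathbb N_0^2$ be the stationary content of the two queues numbered $d$. For $\boldsymbol x\in(0,\infty)^2$ define
$$\mathscr H(\boldsymbol x):=\sum_{i=1}^2x_i\log\frac{2x_i}{x_1+x_2},\qquad I_d(\boldsymbol x):=\frac{d+1}d\big(d\cdot d!\,\mathscr H(\boldsymbol x)\big)^{1/(d+1)} .$$

**Proposition 5.** *For every open set $S$ and every compact set $S'$ in $(0,\infty)^2$,*
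$$\liminf_{K\to\infty}\frac{\log\mathbb P(\boldsymbol W/K\in S)}{a_K}\geqslant-\inf_SI_d,\qquad\limsup_{K\to\infty}\frac{\log\mathbb P(\boldsymbol W/K\in S')}{a_K}\leqslant-\inf_{S'}I_d .$$

*Proof.* The number $k$ of backups since the last failure is geometric. Given $k$, the holding times $\tau_0,\ldots,\tau_k$ since that failure are independent and exponential. We number them so that $\tau_j$ is followed by $j$ backups. Given these variables, $W_1$ and $W_2$ are independent copies of
$$\sum_{j=0}^k\sum_{m=0}^d\binom jmN_{jm},$$
where the $N_{jm}$ are independent and Poisson with means $K\lambda\tau_j$.

Let $g_k:=\max_{m\leqslant d}\binom km$, which equals $\binom kd$ for large $k$. For $\eta>0$, elementary calculus gives
$$\min_{k\geqslant0}\big(k\log K+K\eta/g_k\big)\sim\frac{d+1}d(d\cdot d!\,\eta)^{1/(d+1)}a_K, \tag{14}$$
and the minimizer is of order $(K/\log K)^{1/(d+1)}$.

*Upper bound.* Fix $\boldsymbol\phi$ with $e^{\phi_1}+e^{\phi_2}=2-\gamma<2$. By convexity, $e^{w\phi_1}+e^{w\phi_2}-2\leqslant-\gamma w$ for $w\in[0,1]$. Therefore
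$$\mathbb E\big(e^{\langle\boldsymbol\phi,\boldsymbol W\rangle/g_k}\,\big|\,k\big)\leqslant\prod_{j=d}^k\mathbb E\exp\Big(-K\lambda\gamma\tau_j\binom jd\big/g_k\Big)\leqslant\prod_{j=d}^k\frac{C(k/j)^d}K\leqslant C^kK^{d-k}.$$
By Markov's inequality, $-\log\mathbb P(\langle\boldsymbol\phi,\boldsymbol W\rangle\geqslant K\eta)$ is asymptotically at least (14). The supremum of $\langle\boldsymbol\phi,\boldsymbol x\rangle$ over all such $\boldsymbol\phi$ is $\mathscr H(\boldsymbol x)$. If $\mathscr H$ is positive on $S'$, cover $S'$ by finitely many of the corresponding open half-planes. Otherwise there is nothing to prove.

*Lower bound.* Let $\boldsymbol x\in S$. If $x_1=x_2$, the event that $k=0$ and $\lambda\tau_0$ is close to $x_1$ suffices. Otherwise let $k$ be the minimizer in (14) for $\eta=\mathscr H(\boldsymbol x)$, and fix a small $\delta>0$. We impose three requirements.

- There are $k$ backups, and for $j<k$ the period $\tau_j$ is shorter than $1/K$ and has no arrivals. This has probability at least $(c/K)^k$.
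- The number $\lambda\tau_kg_k$ is within $\delta$ of $(x_1+x_2)/2$. This has a polynomially small probability.
- For tenant $i$, $N_{kd}=\lceil Kx_i/g_k\rceil$. By Stirling's formula this has conditional probability $\exp(-(\mathscr H(\boldsymbol x)+O(\delta)+o(1))K/g_k)$.

The terms with $j=k$ and $m<d$ have mean $O(K/k)$. So under these requirements $\boldsymbol W/K\to\boldsymbol x$ in probability. Apply (14) and let $\delta\downarrow0$. □

Thus the fluid limit of $\boldsymbol W/K$ lies on the diagonal, and yet no point of the open quadrant is exponentially unlikely.

## 4. Discussion and concluding remarks

For stable networks with positive arrival rates, the fluid approximation is exponentially accurate if and only if $R$ is bounded. It fails to be so only if some transitions empty a queue and some copy customers. Under (A3), no speed can occur other than those in Theorem 1. In particular, no speed lies strictly between $\sqrt{K\log K}$ and $K$.

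Assumption (A2) cannot simply be dropped. Under (A1) alone, the last paragraph of the proof of Lemma 3 shows that $V=1+\Theta_0$ is admissible. Lemma 1 and (1) then give $q_K\leqslant CK^{-c}$, and polynomial decay does occur. Take a stable single queue with arrivals in one state, only departures in a second, and only a doubling self-transition in a third. In time $O(\log K)$ the second state brings $KY$ down to about one, so that the queue is empty with probability bounded below. Then $O(\log K)$ doublings make $Y$ large again. This scenario has probability at least $K^{-C}$.

*Future research.* Three questions remain open. First, without (A3) we have not determined the speed within the range given in Theorem 1(ii). An exponentially amplified queue can then leak into the queue that holds the founders. Second, we have the constant in case (ii) only for the backup systems of Section 3.3. Third, for a given compact set $S$ outside the support of $\boldsymbol Y$, Theorem 1 provides only an upper bound on $p_K(S)$. A general description of the points that are subexponentially unlikely, and of their speeds, would complete the picture.
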